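\documentclass[a4paper,11pt]{article}

\usepackage[hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Blg}{\mathsf{B}}
\newcommand{\PI}{\mathsf{\Pi}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\LCL}{\mathsf{LCL}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\ex}{ex}

\setitemize{label=--}
\setenumerate{label=(\alph*)}

\begin{document}

\vspace*{4ex}
\begin{center}
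{\Large\bfseries Lower Bounds for Distributed Approximation\\[0.5ex] Below $\frac12\log^* n$ Rounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
G\"o\"os, Hirvonen, and Suomela showed that unique identifiers do not help deterministic \emph{constant-time} algorithms to approximate simple $\PO$-checkable problems (vertex covers, matchings, dominating sets, and the like) on lift-closed families of bounded-degree graphs. Anonymous networks with a port numbering and an orientation admit the same approximation ratio. We extend their theorem to non-constant running times, almost up to the point at which it becomes false.

Suppose that the family is also \emph{locally defined}, as are, for example, the graphs of maximum degree $\Delta$ and the connected cubic graphs. Then any deterministic $\alpha$-approximation algorithm for such a problem that uses identifiers and runs in $\frac12\log^* n-\log^*\log^* n$ rounds can be replaced by an anonymous constant-time $\alpha$-approximation algorithm. This fails for $\frac12\log^* n+O(1)$ rounds. On an arbitrary lift-closed family, $o(\log^* n)$ rounds with identifiers can be replaced by $o(\log^* n)$ anonymous rounds with $n$ known, with ratio $\alpha$ if $\alpha$ is rational and $\alpha+1/n$ otherwise. These results need an identifier range of size $n\log n$, or just $n$ if the family is closed under disjoint unions.

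In particular, for even $d$ and $2\le\alpha<4-2/d$, the optimal leading term in the deterministic round complexity of $\alpha$-approximating a minimum edge dominating set in $d$-regular graphs is $\frac12\log^* n$.

The proof rests on a Ramsey-type theorem for radius-$r$ neighbourhoods in which the number of identifiers is a tower of height $2r+O(1)$. The classical argument needs a height exponential in $r$.

\newpage

\section{Introduction}

This paper compares two models of deterministic distributed computing on an $n$-node graph.
\begin{itemize}[leftmargin=4em]
\item[($\PO$)] \emph{Port numbering and orientation.} The nodes are anonymous. Each node has numbered its incident edges, and each edge has a direction.
\item[($\ID$)] \emph{Unique identifiers.} In addition, the nodes carry distinct names from $\{1,\dots,s(n)\}$, and they know $n$.
\end{itemize}
The nodes communicate in synchronous rounds, and in the end each of them announces its own part of a solution. An algorithm is \emph{local} if its number of rounds is a constant. All degrees are bounded by a constant $\Delta$.

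Given $\frac12\log^* n+O(1)$ rounds, identifiers can be turned into a proper colouring with $O(1)$ colours \cite{CV86,SV93}, and this yields approximation ratios that are out of reach in $\PO$. We show that, for a large class of problems and graph families, a slightly faster algorithm gains nothing from its identifiers, and nothing from running for more than a constant number of rounds.

\subsection{Local Approximation}

We use the terminology of G\"o\"os, Hirvonen, and Suomela~\cite{GHS}. An optimisation problem $\PI$ is \emph{simple} if it asks for a smallest or a largest feasible set of nodes, or of edges. It is \emph{$\PO$-checkable} if some local $\PO$-algorithm, given a candidate set, accepts at all nodes exactly when the set is feasible. The standard packing and covering problems are of this kind.

A graph $\Hr$ is a \emph{lift} of $\Gr$ if some homomorphism from $\Hr$ onto $\Gr$ is bijective on the neighbours of each node. We call a family $\Ff$ of bounded-degree graphs \emph{lift-closed} in either of two cases.
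\begin{itemize}
\item \emph{General version:} every lift of a member of $\Ff$ belongs to $\Ff$.
\item \emph{Connected version:} the members of $\Ff$ are connected, none of them is a tree, and all their connected lifts belong to $\Ff$.
\end{itemize}
The main theorem of~\cite{GHS} concerns a simple $\PO$-checkable problem on a lift-closed family, with a polynomial identifier range $s(n)=\omega(n)$. It says that every approximation ratio achieved by a local $\ID$-algorithm is achieved by a local $\PO$-algorithm.

\subsection{Beyond Constant Time}

That proof removes the identifiers by the method of Naor and Stockmeyer~\cite{NS95}, which applies Ramsey's theorem to sets as large as a radius-$r$ neighbourhood. For $\Delta\ge3$ the Ramsey numbers involved are towers of height exponential in $r$, so the method stops at $O(\log\log^* n)$ rounds; see Chang and Pettie~\cite{CP19}. For locally checkable labellings ($\LCL$s) on general graphs this barrier is real, as some of them have complexity $\Theta(\log\log^* n)$~\cite{BHKLOS18}.

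Two lines of work reach $o(\log^* n)$ rounds.
\begin{enumerate}[label=(\roman*)]
\item \emph{Approximation on cycles.} Czygrinow et al.~\cite{CHW08} and Lenzen and Wattenhofer~\cite{LW08} prove lower bounds for specific problems, using cycles and graphs derived from cycles. Recently, Boudier et al.~\cite{BKMSS26} classified all local optimisation problems on directed cycles. There, no complexity lies between $\omega(1)$ and $o(\log^* n)$. In a cycle, a radius-$r$ neighbourhood has only $2r+1$ nodes.
\item \emph{Feasibility on trees.} Grunau, Rozho\v{n}, and Brandt~\cite{GRB22}, extending Balliu et al.~\cite{BHOS19}, use round elimination to show that an $\LCL$ of complexity $o(\log^* n)$ on trees has complexity $O(1)$.
\end{enumerate}
The results in (ii) do not extend directly to approximation. To refute an algorithm for an $\LCL$ it is enough to mislead it at one node, whereas we have to mislead it at almost all nodes at once. Moreover, the arguments in (ii) work with random labels, and random labels do help in approximation: their local minima form an independent set of expected size at least $n/(\Delta+1)$.

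\subsection{Main Result}

Our strongest conclusion needs a condition on the family. Fix a radius $\rho$ and a set $\Sf$ of rooted trees. Call a graph \emph{admissible} if, for each of its nodes, the tree of non-backtracking walks of length at most $\rho$ from that node belongs to $\Sf$. A lift-closed family $\Ff$ is \emph{locally defined} if $\rho$ and $\Sf$ can be chosen so that
\begin{itemize}
\item all members of $\Ff$ are admissible, and
\item each connected admissible graph $\Gr$ (other than a tree, in the connected version) has a lift in $\Ff$ whose size is bounded by a fixed polynomial in the size of $\Gr$.
\end{itemize}
The graphs of maximum degree at most $\Delta$ are locally defined, and so are the $d$-regular graphs. They remain so if we keep only the bipartite graphs or the graphs of girth at least $g$, and also if we then keep only the connected graphs that are not trees; see Section~\ref{ssec:lifts}.

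Throughout, we write
\[
  T_0(n)=\tfrac12\log^* n-\log^*\log^* n .
\]

\begin{thm}[Main Theorem]\label{thm:main}
Let $\PI$ be a simple $\PO$-checkable problem, $\Ff$ a lift-closed family of bounded-degree graphs, and $\alpha\ge1$ a real number. Suppose that an $\ID$-algorithm finds an $\alpha$-approximation of $\PI$ in $\Ff$ in $T(n)$ rounds. Assume that $s(n)\ge n\log n$ for all large $n$, or that $s(n)\ge n$ and $\Ff$ is closed under disjoint unions.
\begin{enumerate}
\item If $\Ff$ is locally defined and $T(n)\le T_0(n)$ for all large $n$, then a local $\PO$-algorithm finds an $\alpha$-approximation in $\Ff$.
\item If $T(n)=o(\log^* n)$, then a $\PO$-algorithm that is given $n$ finds an $(\alpha+1/n)$-approximation in $\Ff$ in $o(\log^* n)$ rounds; for rational $\alpha$ it finds an $\alpha$-approximation. If $T(n)=O(1)$, then a local $\PO$-algorithm finds an $\alpha$-approximation in $\Ff$.
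\item If $T(n)\le T_0(n)$ for all large $n$, then for each $\Gr\in\Ff$ with a port numbering and an orientation, some local $\PO$-algorithm finds an $\alpha$-approximation on $\Gr$. In this part $s(n)\ge n$ suffices for every lift-closed $\Ff$.
\end{enumerate}
\end{thm}

The last sentence of (b) is the theorem of~\cite{GHS}, which thereby gets a new proof. Appendix~\ref{app:sharp} shows that Theorem~\ref{thm:main} is close to the best possible. Parts (a) and (c) are false with $\frac12\log^* n+O(1)$ in place of $T_0(n)$, so even the factor $\frac12$ is optimal. Part (a) is also false for general lift-closed families, already for $T(n)=o(\log^* n)$.

\subsection{An Application}

By part (c), a single hard instance for $\PO$ gives a lower bound of $T_0(n)$ rounds in $\ID$. For edge dominating sets, it was shown in~\cite{GHS} that beating the ratio below takes more than constant time. We determine the leading term of the time that it takes.

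\begin{thm}\label{thm:eds}
Let $d\ge2$ be even and let $1\le\alpha<4-2/d$. An $\ID$-algorithm that finds an $\alpha$-approximation of a minimum edge dominating set in connected $d$-regular graphs needs more than $T_0(n)$ rounds for infinitely many $n$, even if the identifiers are exactly $1,\dots,n$. On the other hand, for any polynomial identifier range, a $2$-approximation can be found in $\frac12\log^* n+O(1)$ rounds in bounded-degree graphs.
\end{thm}

\begin{proof}
We recall Suomela's instance~\cite{S10}. Take $K_{d,d-1}$ and add a perfect matching on the larger side. The resulting graph is connected and $d$-regular, and the $d/2$ added edges dominate all edges. By Petersen's theorem it splits into $2$-factors. Orient the $i$th factor along its cycles, and let its edges lead from port $2i-1$ to port $2i$. All nodes now look alike to a $\PO$-algorithm. A feasible output therefore contains a whole factor, which has $2d-1=(4-2/d)\cdot d/2$ edges. The lower bound follows from Theorem~\ref{thm:main}(c).

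Any maximal matching is a $2$-approximation, and Proposition~\ref{prop:upper} finds one in the stated time.
\end{proof}

\subsection{Overview}

Consider an $\ID$-algorithm $\Alg$ that sees to distance $r$. Following~\cite{GHS}, we colour each assignment of identifiers to a complete radius-$r$ tree by the $\PO$-algorithm that $\Alg$ turns into when those identifiers are hard-wired. We want a finite graph with unique identifiers in which almost all neighbourhoods have the same colour. In~\cite{GHS} the graph is fixed in advance by an algebraic construction, and Ramsey's theorem supplies the identifiers. We let the graph depend on the colouring, and we never make $\Alg$ order-invariant.
\begin{enumerate}
\item Sections~\ref{ssec:base} and~\ref{ssec:stars}: A round elimination argument finds, for any colouring of the overlaps between adjacent neighbourhoods, one neighbourhood whose opposite overlaps have equal colours. This costs two exponentials per round.
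\item Section~\ref{ssec:balance}: We apply this repeatedly, each time colouring an overlap by how unevenly it has been used so far. A potential function shows that the neighbourhoods collected in this way can be glued into a finite graph with few defects. This passage from one node to almost all nodes is the main new step.
\item Section~\ref{ssec:unique}: The glued graph repeats identifiers. A product Ramsey theorem makes them unique, at the price of only $O(1)$ further exponentials.
\item Section~\ref{ssec:transfer}: Taking lifts, we obtain one $\PO$-algorithm that works on all members of $\Ff$ up to a certain size.
\item Section~\ref{ssec:small}: In a locally defined family, a $\PO$-algorithm that fails at all fails on a graph of that size. Hence our algorithm works everywhere.
\end{enumerate}

\subsection{Discussion}

Several ingredients come from earlier work. The colouring by algorithms, the product lift, and the way of making a lift connected are from~\cite{GHS}. Extracting disjoint sets of identifiers one after another is the idea of Czygrinow et al.~\cite{CHW08}. Step (a) is a form of round elimination \cite{L92,B19,BHOS19,GRB22}, carried out over an \emph{ID graph} in the sense of Brandt et al.~\cite{BCGGRV22}. The potential in step (b) is in the spirit of Blackwell's approachability theorem~\cite{B56}. Step (c) uses Erd\H{o}s's theorem on complete partite hypergraphs~\cite{E64}. In step (e) we build a graph from a solution of linear equations, as is done for limits of high-girth graphs~\cite{E10}.

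We do not know whether the term $\log^*\log^* n$ in $T_0$ can be replaced by a constant. Like~\cite{GHS}, this paper does not cover randomised algorithms or families that are not lift-closed.

\section{Two Models of Distributed Computing}

We write $[h]=\{1,\dots,h\}$, and $|\Gr|$ is the number of nodes of $\Gr$. Let $\tow_0(x)=x$ and $\tow_{j+1}(x)=2^{\tow_j(x)}$, so that $\log^* n$ is the least $j$ with $\tow_j(1)\ge n$. A quantity obtained from $x\ge1$ and constants by a fixed number of sums, products, powers, and factorials is at most $\tow_{O(1)}(x)$.

\subsection{Networks and Lifts}\label{ssec:lifts}

\paragraph{Labelled Digraphs.}
Let $L$ be a set of $k$ labels. An \emph{$L$-digraph} consists of a finite set of nodes and a set of edges $(u,\ell,v)$ with tail $u$, label $\ell\in L$, and head $v$. Loops are allowed. Homomorphisms preserve labels and directions, while cycles, distances, and components ignore them.

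An $L$-digraph is \emph{proper} if every node has at most one outgoing and at most one incoming edge with each label. It is \emph{full} if every node has exactly one of each; thus a full $L$-digraph is just a $k$-tuple of permutations. For an edge $(u,\ell,v)$ of a proper $L$-digraph we write $v=u\ell$ and $u=v\ell^{-1}$. The elements of $L\cup L^{-1}$ are \emph{letters}. For a word $w$, the node $uw$ is reached from $u$ by following the letters of $w$, if this is possible.

A \emph{network} is a simple graph of maximum degree at most $\Delta$ with a port numbering and an orientation. We regard it as a proper $L$-digraph with $L=[\Delta]^2$, labelling each edge by its port numbers at the tail and at the head. A network is in $\Ff$ if its underlying graph is. Algorithms must be correct on all networks in~$\Ff$.

\paragraph{Lifts.}
A surjection $\varphi$ between the node sets of proper $L$-digraphs is a \emph{covering map} if, for every node $u$ and letter $a$, the node $ua$ exists exactly when $\varphi(u)a$ exists, and then $\varphi(ua)=\varphi(u)a$. The domain is then a \emph{lift} of the target, and a \emph{$d$-lift} if all fibres $\varphi^{-1}(v)$ have size $d$. Lifts of a network are exactly the lifts of its underlying graph, with ports and directions pulled back. Any lift of a connected network $\Gr$ is a $d$-lift for some $d$, and each of its components is a lift of $\Gr$.

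Let $\Hr$ be full and $\Gr$ proper. The \emph{product} $\Hr\times\Gr$ has nodes $(i,v)\in V(\Hr)\times V(\Gr)$, with $(i,v)a=(ia,va)$ whenever $va$ exists. It is an $|\Hr|$-lift of $\Gr$. If $\Hr$ is bipartite or has girth at least $g$, then so does the product. Such full $L$-digraphs exist, for instance among Cayley graphs. Taking a component of $\Hr\times\Gr$ for a fixed $\Hr$ verifies the examples of locally defined families given in the introduction.

\begin{lemma}[cf.~\cite{GHS}]\label{lem:rewire}
Let $\Gr$ be a connected network that is not a tree. Any lift of $\Gr$ can be turned into a connected lift, with the same nodes and the same covering map, by deleting one edge in each component and adding edges between the endpoints of the deleted edges. In particular, $\Gr$ has a connected $d$-lift for every $d\ge1$.
\end{lemma}

\begin{proof}
Let $(u,\ell,v)$ lie on a cycle of $\Gr$. The preimage of this cycle is a disjoint union of cycles, so no edge above $(u,\ell,v)$ is a bridge. Pick such an edge $(u_i,\ell,v_i)$ in the $i$th component, and replace it by $(u_i,\ell,v_{i+1})$, with indices taken cyclically.
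\end{proof}

\subsection{Algorithms}

Let $\Tr_r$ be the set of reduced words of length at most $r$, that is, those in which no letter is next to its inverse. We have $|\Tr_r|\le(2k+1)^r$. We also regard $\Tr_r$ as an $L$-digraph, namely the tree with an edge $(w,\ell,w')$ whenever $w\ell$ reduces to $w'$.

The \emph{$r$-view} of a node $u$ is the set $W=\{w\in\Tr_r: uw\text{ exists}\}$. If each node $v$ carries a label $X(v)$, the \emph{labelled $r$-view} consists of $W$ and the map $w\mapsto X(uw)$ on $W$. Covering maps preserve views, and they preserve labelled views when the labels are pulled back.

Let $\Omega$ be the finite set of outputs. A \emph{$\PO$-algorithm of radius $r$} is a function $\Blg$ from the subsets of $\Tr_r$ to $\Omega$, which each node applies to its $r$-view. The resulting labelling of $\Gr$ is denoted by $\Blg(\Gr)$. An \emph{$\ID$-algorithm} has \emph{radius $r$} on $n$-node networks if the output of a node is a function $\Alg_n(W,f)$ of its identifier-labelled $r$-view $(W,f)$. We extend $\Alg_n$ arbitrarily to pairs $(W,f)$ that never occur. In both models, a $T$-round algorithm has radius $T+1$, and a radius-$r$ algorithm can be run in $r$ rounds.

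\subsection{Solutions}

A set of nodes is encoded by a labelling $X$ with values in $\Omega=\{0,1\}$. A set of edges is encoded with $\Omega=\{0,1\}^\Delta$, one bit per port. Let $|X|$ be the total number of ones. Edges are counted twice, which does not affect ratios.

The \emph{verifier} of $\PI$ accepts or rejects at each node on the basis of the $X$-labelled $\rho$-view, for a constant $\rho\ge1$. We let it also check that the encoding is consistent. For a locally defined family we take $\rho$ at least as large as the radius in the definition of the family. Note that a labelling is feasible if and only if its pull-back to a lift is feasible.

Define the \emph{excess} of a labelling $Y$ over a labelling $X$ by
\[
  \ex(Y,X)=\begin{cases}|Y|-\alpha|X| & \text{for a minimisation problem},\\ |X|-\alpha|Y| & \text{for a maximisation problem}.\end{cases}
\]
A feasible $Y$ is an $\alpha$-approximation if and only if $\ex(Y,X)\le0$ for an optimal $X$, or equivalently for every feasible $X$. The excess is a sum of contributions of the nodes, and changing $Y$ at one node changes it by at most $\alpha\Delta$.

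\section{Monochromatic Identifier Assignments}

Here we state our Ramsey-type theorem and explain how it makes an $\ID$-algorithm behave anonymously.

\subsection{Templates}

\begin{definition}
Let $I$ be a set, and let $c$ be a colouring of the injections $\Tr_r\to I$. An \emph{$(\epsilon,M)$-template of order $h$ and colour $\gamma$} consists of a full $L$-digraph $\Hr$ on $[h]$ and pairwise disjoint $M$-element sets $I_1,\dots,I_h\subseteq I$ such that at least $(1-\epsilon)h$ nodes of $\Hr$ are good. A node $i$ is \emph{good} if the nodes $iw$, $w\in\Tr_r$, are distinct, and $c(f)=\gamma$ for every map $f$ that satisfies $f(w)\in I_{iw}$ for all $w\in\Tr_r$.
\end{definition}

\begin{thm}\label{thm:ramsey}
There is an absolute constant $C_0$ with the following property. For all positive integers $k=|L|$, $r$, $K$, $M$, and $1/\epsilon$, there are positive integers $h$ and
\[
  R\le\tow_{2r+C_0}(k+r+K+M+1/\epsilon)
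\]
such that, if $|I|=R$, every $K$-colouring of the injections $\Tr_r\to I$ has an $(\epsilon,M)$-template of order $h$.
\end{thm}

Section~\ref{sec:construction} contains the proof.

\subsection{Monochromatic Lifts}

Let $\Alg_n$ have radius $r$. Colour an injection $f$ from $\Tr_r$ to the identifiers by the $\PO$-algorithm
\begin{equation}\label{eq:colour}
  c(f)\colon\ W\mapsto\Alg_n(W,f|_W).
\end{equation}

\begin{lemma}\label{lem:product}
Let $(\Hr,I_1,\dots,I_h)$ be an $(\epsilon,M)$-template of colour $\Blg$ for the colouring~\eqref{eq:colour}, and let $\Gr$ be a network with $M$ nodes. In $\Hr\times\Gr$, give the nodes $\{i\}\times V(\Gr)$ the identifiers in $I_i$, in any order. If $i$ is good, then the identifier-labelled $r$-view $(W,f)$ of any node $(i,v)$ satisfies $\Alg_n(W,f)=\Blg(\Gr)(v)$.
\end{lemma}

\begin{proof}
The set $W$ is the $r$-view of $v$, and $f(w)\in I_{iw}$ for $w\in W$. Extend $f$ to $\Tr_r$ by choosing any $f(w)\in I_{iw}$ for the other words. The extension has colour $\Blg$, so $\Alg_n(W,f)=\Blg(W)$.
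\end{proof}

\section{Proof of Main Theorem}

Fix $\PI$, $\alpha$, and a lift-closed family $\Ff$. Constants in this section may depend on them.

\begin{definition}
A network $\Gr$ is an \emph{$m$-witness} against a $\PO$-algorithm $\Blg$ if $|\Gr|\le m$ and either $\Blg(\Gr)$ is infeasible or $\ex(\Blg(\Gr),X)\ge1/m$ for an optimal solution $X$.
\end{definition}

An $m$-witness is also an $m'$-witness for all $m'\ge m$. If $\Blg$ does not find an $\alpha$-approximation on $\Gr$, then $\Gr$ is an $m$-witness for all large $m$. We first construct algorithms that have no $m$-witnesses, and then determine how large $m$ has to be.

\subsection{Removing the Identifiers}\label{ssec:transfer}

\begin{prop}\label{prop:transfer}
There is a constant $C$ with the following property. Let $r,m\ge1$, and let $n\ge\tow_{2r+C}(r+m)$ be a multiple of $m!$. Suppose that $\Alg_n$ has radius $r$ and finds an $\alpha$-approximation on all $n$-node networks in $\Ff$ with identifiers from $[s]$. Let $\Ff_0$ be a set of networks in $\Ff$, and assume one of the following:
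\begin{enumerate}[label=(\roman*),noitemsep]
\item $s\ge n\log n$;
\item $s\ge n$, and $\Ff_0$ consists of a single network;
\item $s\ge n$, and $\Ff$ is closed under lifts and disjoint unions.
\end{enumerate}
Then there is a $\PO$-algorithm of radius $r$ against which $\Ff_0$ contains no $m$-witness.
\end{prop}

\begin{proof}
Suppose not. For each $\PO$-algorithm $\Blg$ of radius $r$, fix an $m$-witness $\Gr_\Blg\in\Ff_0$. We build an $n$-node instance on which $\Alg_n$ fails.

\paragraph{Parameters.}
Let $K=|\Omega|^{2^{|\Tr_r|}}$ be the number of $\PO$-algorithms of radius $r$, and put
\[
  t=|\Tr_{r+\rho}|,\qquad \epsilon=1/\lceil4\alpha\Delta tm^2\rceil,\qquad M=2\,m!/\epsilon .
\]
Take $h$ and $R$ from Theorem~\ref{thm:ramsey}; note that $hM\le R$. Since $K$, $M$, and $1/\epsilon$ are at most $\tow_{O(1)}(r+m)$, a sufficiently large constant $C$ ensures that $R\le\epsilon n$ and $K+1\le\log n$. Let $b=\lceil(n-R)/(hM)\rceil\ge1$, so that
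\[
  (b-1)hM<n-R\le bhM<n .
\]

\paragraph{Choosing Templates.}
As long as $R$ identifiers are unused, Theorem~\ref{thm:ramsey} gives a new $(\epsilon,M)$-template of order $h$ for the colouring~\eqref{eq:colour}, and this template uses up $hM$ of them. As $s\ge n$, we can extract $b$ templates with disjoint sets of identifiers. In case (i) we have $s\ge(K+1)n$, so we instead extract $Kb$ templates and keep $b$ of the same colour.

Let the $j$th template have digraph $\Hr_j$ and colour $\Blg_j$, and write $\Gr_j=\Gr_{\Blg_j}$. In cases (i) and (ii), all $\Gr_j$ are the same network.

\paragraph{The Instance.}
Let $\Gr'_j$ be an $(M/|\Gr_j|)$-lift of $\Gr_j$, chosen to be connected in the connected version. The $j$th \emph{block} is $\Hr_j\times\Gr'_j$, with identifiers as in Lemma~\ref{lem:product}. It is a lift of $\Gr_j$ with $hM$ nodes and fibres of equal size.

The number $n-bhM\le R$ is a positive multiple of $m!$, and hence of $|\Gr_1|$. The \emph{padding} consists of disjoint copies of $\Gr_1$ with this many nodes in total. Give its nodes distinct identifiers that do not occur in the blocks.

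Let $\hat\Gr$ be the disjoint union of the blocks and the padding. In the connected version we are in case (i) or (ii), so $\hat\Gr$ is a lift of $\Gr_1$, and we rewire it into a connected lift by Lemma~\ref{lem:rewire}. In every case $\hat\Gr$ is an $n$-node network in $\Ff$ with unique identifiers from $[s]$.

Let $Y$ be the labelling of $\hat\Gr$ obtained by pulling back $\Blg_j(\Gr_j)$ to the $j$th block and $\Blg_1(\Gr_1)$ to the padding. Let $Z$ be the output of $\Alg_n$ on $\hat\Gr$.

\paragraph{Most Nodes Are Safe.}
\emph{Mark} a node $(i,v)$ of a block if $i$ is not good or if the node is an endpoint of a rewired edge. In the connected version each component of the block, before rewiring, is a lift of $\Gr'_j$ and so has at least $M$ nodes. There are thus at most $h$ components, and at most $2h\le\epsilon hM$ endpoints. In either version a block has at most $2\epsilon hM$ marked nodes.

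Call a node of a block \emph{safe} if, before rewiring, there is no marked node within distance $r+\rho$ of it. A ball of this radius has at most $t$ nodes, so the unsafe nodes make up at most a fraction $2\epsilon t<1/m$ of each block. A node within distance $\rho$ of a safe node is unmarked, and its labelled $r$-view is not affected by the rewiring. By Lemma~\ref{lem:product}, the labellings $Z$ and $Y$ therefore agree within distance $\rho$ of every safe node.

\paragraph{Feasibility.}
Suppose that the verifier rejects $\Blg_j(\Gr_j)$ at a node $v$. The fibre of $v$ makes up at least a fraction $1/m$ of the $j$th block, so it contains a safe node. The verifier rejects $Z$ at that node, contrary to the correctness of $\Alg_n$. Hence all $\Blg_j(\Gr_j)$ are feasible.

\paragraph{Approximation.}
Choose optimal solutions $X_j$ of $\Gr_j$, equal ones for equal networks. Since $\Gr_j$ is an $m$-witness, we now know that $\ex(\Blg_j(\Gr_j),X_j)\ge1/m$, which is at least $1/m^2$ per node of $\Gr_j$. Pulling the $X_j$ back gives a feasible solution $X$ of $\hat\Gr$ with $\ex(Y,X)\ge n/m^2$. The labellings $Z$ and $Y$ differ on at most $2\epsilon tn+R\le3\epsilon tn$ nodes. Thus
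\[
  \ex(Z,X)\ge\frac{n}{m^2}-3\alpha\Delta\epsilon tn\ge\frac{n}{4m^2}>0,
\]
and $Z$ is not an $\alpha$-approximation. This is a contradiction.
\end{proof}

\subsection{Small Witnesses}\label{ssec:small}

Say that $\Blg$ \emph{fails} on a network if its output there is infeasible or is not an $\alpha$-approximation.

\begin{lemma}\label{lem:small}
Let $\Ff$ be locally defined. If a $\PO$-algorithm $\Blg$ of radius $r\ge1$ fails on a network in $\Ff$, then it fails on a network in $\Ff$ with at most $\tow_{O(1)}(r)$ nodes.
\end{lemma}

\begin{proof}
Feasibility is checked locally and the excess is additive. Hence $\Blg$ fails on a component $\Gr$ of a network in $\Ff$. The network $\Gr$ is admissible, and in the connected version it is not a tree.

\paragraph{Types.}
We define a labelling $X$ of $\Gr$ and node weights $\omega$ with a positive sum.
\begin{itemize}
\item If $\Blg(\Gr)$ is infeasible, let $X$ be arbitrary. Let $\omega(v)=1$ if the verifier rejects $\Blg(\Gr)$ at $v$, and $\omega(v)=0$ otherwise.
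\item If $\Blg(\Gr)$ is feasible, let $X$ be optimal, and let $\omega(v)$ be the contribution of $v$ to $\ex(\Blg(\Gr),X)$.
\end{itemize}
In the connected version we also let each node \emph{select} an incident edge, so that no edge is selected twice. To do so, take a connected spanning subgraph with exactly one cycle; nodes on the cycle point along it, and the other nodes point towards it. Each node records the letter of its selected edge as a second label.

The \emph{type} $\tau(v)$ is the $(r+\rho)$-view of $v$ with these labels. It determines $\omega(v)$. The \emph{tile} of $v$ consists of $\tau(v)$ and the map $a\mapsto\tau(va)$, defined on the letters $a$ for which $va$ exists. Let $\Theta$ be the set of tiles that occur in $\Gr$. Then $d=|\Theta|\le\tow_{O(1)}(r)$.

\paragraph{A Linear System.}
For $z\in\mathbb{R}^\Theta$, let $z(\tau,a,\tau')$ be the sum of $z_\theta$ over the tiles $\theta$ that have type $\tau$ and map $a$ to $\tau'$. Consider the cone given by
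\[
  z\ge0,\qquad z(\tau,\ell,\tau')=z(\tau',\ell^{-1},\tau)\quad\text{for all types }\tau,\tau'\text{ and all }\ell\in L .
\]
The vector that counts the tiles of $\Gr$ lies in this cone and has $\sum_\theta z_\theta\,\omega(\theta)>0$. The cone is generated by its extreme rays, so this sum is positive on some extreme ray. The equations have coefficients in $\{-1,0,1\}$. By Cramer's rule, that ray contains a non-zero integer vector $z$ with entries at most $d!$.

\paragraph{Assembling a Network.}
Create $z_\theta$ nodes for each tile $\theta$, and give them the labels at the root of its type. For each triple $(\tau,\ell,\tau')$, draw $\ell$-edges bijectively from the nodes counted by $z(\tau,\ell,\tau')$ to the nodes counted by $z(\tau',\ell^{-1},\tau)$. This gives a proper $L$-digraph $\Gr'$ with at most $d\cdot d!$ nodes.

We claim that if $u\in V(\Gr')$ was created for the tile of $v\in V(\Gr)$, then $u$ and $v$ have the same labelled $j$-view for all $j\le r+\rho$. This is clear for $j=0$. For the induction step, the same letters $a$ are available at $u$ and $v$, and $ua$ was created for a tile of type $\tau(va)$. So $ua$ and $va$ have the same labelled $j$-view, and these views together with the root labels determine the labelled $(j+1)$-views of $u$ and $v$. Thus every node of $\Gr'$ has the type of its tile.

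Regard $\Z_3^L$ as a full $L$-digraph in which $\ell$ adds the $\ell$th unit vector. No reduced word of length $1$ or $2$ fixes a node of it. Hence $\Z_3^L\times\Gr'$ has no loops or parallel edges. Each of its nodes has the type, and in particular the ports, of a node of $\Gr$, so it is an admissible network. Some component $\Gr''$ of it has a positive total weight.

In the connected version, the types show that no edge of $\Gr''$ is selected twice. So $\Gr''$ has at least as many edges as nodes and is not a tree. In either version, $\Gr''$ has a lift in $\Ff$ of size polynomial in $3^k d\cdot d!$, which is at most $\tow_{O(1)}(r)$.

With the labels pulled back, this lift has a positive total weight, and all its types occur in $\Gr$. If $\Blg(\Gr)$ was infeasible, then the verifier rejects the output of $\Blg$ somewhere in the lift. Otherwise the pulled-back labelling $X$ is feasible, and the output of $\Blg$ has positive excess over it.
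\end{proof}

A witness also needs an excess that is not too small. For irrational $\alpha$ this calls for a short argument.

\begin{lemma}\label{lem:gap}
Let $\Ff$ be locally defined. There is a constant $c$ such that the following holds for infinitely many $r$: if a $\PO$-algorithm of radius $r$ fails on a network in $\Ff$, then $\Ff$ contains a $\tow_c(r)$-witness against it.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small} there is a constant $c'$ such that the algorithm fails on some $\Gr\in\Ff$ with $\Delta|\Gr|\le\mu_r$, where $\mu_r=\tow_{c'}(r)$. Let $g_r$ be the least non-zero value of $|a-\alpha b|$ over integers $0\le a,b\le\mu_r$. A positive excess on $\Gr$ is at least $g_r$. It therefore suffices to show that $g_r\ge1/(2\mu_{r+1})$ for infinitely many $r$.

The sequence $g_r$ is positive and non-increasing. If it is eventually constant, we are done. Otherwise $g_{r+1}<g_r$ for infinitely many $r$. For such an $r$, let $(a,b)$ attain $g_r$ and let $(a',b')$ attain $g_{r+1}$. If these vectors were parallel, we would have $(a',b')=\lambda(a,b)$ with $0<\lambda<1$, contradicting the definition of $g_r$. Hence
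\[
  1\le|ab'-a'b|=|b'(a-\alpha b)-b(a'-\alpha b')|\le2\mu_{r+1}\,g_r .\qedhere
\]
\end{proof}

\subsection{Choosing the Parameters}

\paragraph{Parts (a) and (c).}
Assume that $T(n)\le T_0(n)$ for all large $n$, and fix a constant $c$. Given $r$, put $m=\tow_c(r)$, and let $n$ be the least multiple of $m!$ that is at least $\tow_{2r+C}(r+m)$. Then
\[
  r\le\log^* n\le2r+\log^* r+O(1).
\]
For all large $r$ it follows that
\[
  T(n)+1\le r+\tfrac12\log^* r-\log^* r+O(1)\le r .
\]
So the $\ID$-algorithm has radius $r$ on $n$-node networks, and Proposition~\ref{prop:transfer} applies with these $r$ and $m$.

For (a), take $c$ and a large $r$ from Lemma~\ref{lem:gap}, and use case (i) or (iii) with $\Ff_0=\Ff$. We get a $\PO$-algorithm of the fixed radius $r$ with no $m$-witness in $\Ff$. By Lemma~\ref{lem:gap}, it finds an $\alpha$-approximation on every network in $\Ff$.

For (c), take $c=0$ and use case (ii) with $\Ff_0=\{\Gr\}$. The excess takes only finitely many values on $\Gr$. Choose $r$ so large that $m\ge|\Gr|$ and that all positive values are at least $1/m$. An algorithm against which $\Gr$ is not an $m$-witness then finds an $\alpha$-approximation on $\Gr$.

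\paragraph{Part (b).}
Assume that $T(n)=o(\log^* n)$. Given $m$, put
\[
  \lambda=\log^* m,\qquad n=m!\cdot\tow_{2\lambda}(1),\qquad r=T(n)+1 .
\]
For large $m$ we have $\log^* n\le2\lambda+1$. Hence $r=o(\lambda)$, and
\[
  \tow_{2r+C}(r+m)\le\tow_{2r+C+\lambda+1}(1)\le n
\]
for all $m$ from some $m_0$ on. Proposition~\ref{prop:transfer} gives $\PO$-algorithms $\Blg_m$, $m\ge m_0$, of radius $o(\log^* m)$, such that $\Ff$ contains no $m$-witness against $\Blg_m$.

On an $m$-node network, run $\Blg_{\max\{m,m_0\}}$. The output $Y$ is feasible, and its excess over an optimal $X$ is less than $1/\max\{m,m_0\}$. Since $|X|$ and $|Y|$ are non-negative integers, $Y$ is an $(\alpha+1/m)$-approximation. If $\alpha$ is rational, take $m_0$ at least as large as its denominator. A positive excess would then be at least $1/m_0$, so $Y$ is an $\alpha$-approximation.

Finally, if $T(n)=O(1)$, then the $\Blg_m$ have bounded radius, so one algorithm occurs as $\Blg_m$ for infinitely many $m$. It has no $m$-witness in $\Ff$ for any $m$, and hence it finds an $\alpha$-approximation in $\Ff$. This proves Theorem~\ref{thm:main}. \qed

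\section{Construction of Templates}\label{sec:construction}

It remains to prove Theorem~\ref{thm:ramsey}. The $L$-digraphs called $\Dr$ in this section need not be proper. We start from one whose nodes stand for pools of identifiers, and whose edges say which pools may be used next to each other.

\subsection{A Base Digraph}\label{ssec:base}

Call an $L$-digraph \emph{$q$-node-rich} if, in every $q$-colouring of its nodes, some colour class spans edges of all $k$ labels. The next lemma is a routine variant of Erd\H{o}s's construction of graphs with large girth and large chromatic number~\cite{E59}; compare the ID graphs of~\cite{BCGGRV22}. Loops and pairs of parallel edges count as cycles of length $1$ and $2$.

\begin{lemma}\label{lem:base}
For all $Q,g\ge1$ there is a $Q$-node-rich $L$-digraph with at most $8(8kQ^2)^g$ nodes and no cycle of length at most $g$.
\end{lemma}

\begin{proof}
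Take $N=8(8kQ^2)^g$ nodes. For each label, draw $4Q^2N$ edges whose tails and heads are independent and uniform. A fixed set of at least $N/(2Q)$ nodes spans no edge with a given label with probability at most $(1-1/(4Q^2))^{4Q^2N}\le e^{-N}$. As $k2^Ne^{-N}<1/2$, with probability more than $1/2$ every such set spans edges of all labels.

A cycle of length $j$ with a distinguished first node is specified by a sequence of $j$ nodes and a sequence of $j$ distinct draws, each with a direction of traversal. The expected number of nodes on cycles of length at most $g$ is therefore at most
\[
  \sum_{j=1}^{g}N^j\,(8kQ^2N)^j\,N^{-2j}\le2(8kQ^2)^g=N/4 .
\]
With probability at least $1/2$ there are fewer than $N/2$ such nodes. Fix an outcome with both properties, and delete these nodes. In any $Q$-colouring of the remaining nodes, some class has at least $N/(2Q)$ nodes.
\end{proof}

\subsection{Stars}\label{ssec:stars}

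A \emph{star} $x$ of $\Dr$ consists of a node, called its \emph{centre}, and for each $\ell\in L$ an $\ell$-edge $x[\ell]$ that leaves the centre and an $\ell$-edge $x[\ell^{-1}]$ that enters it. Let $\Dr^*$ be the $L$-digraph whose nodes are the stars of $\Dr$, with an edge $(x,\ell,y)$ whenever
\[
  x[\ell]=y[\ell^{-1}] .
\]
This common edge leads from the centre of $x$ to the centre of $y$. Hence taking centres is a homomorphism $\Dr^*\to\Dr$.

Given a colouring of the edges of $\Dr$, a star $x$ is \emph{balanced} if $x[\ell]$ and $x[\ell^{-1}]$ have the same colour for every $\ell$. Call $\Dr$ \emph{$q$-edge-rich} if every $q$-colouring of its edges has a balanced star. Both kinds of richness are preserved when $q$ decreases.

\begin{lemma}\label{lem:elim}
\begin{enumerate}[noitemsep]
\item If $\Dr$ is $4^{kq}$-node-rich, then $\Dr$ is $q$-edge-rich.
\item If $\Dr$ is $2^q$-edge-rich, then $\Dr^*$ is $q$-node-rich.
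\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a $q$-colouring of the edges. Colour each node by the tuple $(S^+_\ell,S^-_\ell)_{\ell\in L}$, where $S^+_\ell$ and $S^-_\ell$ are the sets of colours on its outgoing and incoming $\ell$-edges. There are at most $4^{kq}$ tuples, so some class spans edges of all labels. For the tuple of this class, the colour of an $\ell$-edge inside the class lies in $S^+_\ell\cap S^-_\ell$. All these intersections are thus non-empty, and any node of the class is the centre of a balanced star.

(b) Take a $q$-colouring $\chi$ of the stars. Colour each $\ell$-edge $e$ of $\Dr$ by the set $\{\chi(y):y[\ell^{-1}]=e\}$, and let $x$ be a balanced star. For each $\ell$, the set on $x[\ell^{-1}]$ contains $\chi(x)$, and hence so does the set on $x[\ell]$. That is, there is a star $y$ with $y[\ell^{-1}]=x[\ell]$ and $\chi(y)=\chi(x)$. So the class of $x$ spans edges of all labels.
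\end{proof}

Put $\Dr_0=\Dr$ and $\Dr_{j+1}=\Dr_j^*$, and let $\pi\colon\Dr_r\to\Dr_0$ be the composition of the centre maps. A node of $\Dr_r$ describes a whole radius-$r$ neighbourhood, in the following sense.

\begin{lemma}\label{lem:pattern}
If two homomorphisms $\phi,\phi'\colon\Tr_r\to\Dr_r$ agree on the empty word, then $\pi\circ\phi=\pi\circ\phi'$. If $\Dr_0$ has no cycle of length at most $2r$, this map is injective.
\end{lemma}

\begin{proof}
Let $\psi\colon\Tr_r\to\Dr_j$ be a homomorphism with $j\ge1$, and let $w,wa\in\Tr_r$ for a letter $a$. Then $\psi(w)[a]=\psi(wa)[a^{-1}]$. So the centre of $\psi(wa)$ is the head of $\psi(w)[a]$ if $a\in L$, and its tail otherwise. In both cases it is determined by $\psi(w)$ and $a$. Consequently, if two homomorphisms to $\Dr_j$ agree on the words of length at most $i<r$, their projections to $\Dr_{j-1}$ agree on the words of length at most $i+1$. Applying this $r$ times proves the first claim.

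Two distinct words are joined in $\Tr_r$ by a path of length at most $2r$ that spells a reduced word. Its image in $\Dr_0$ is a non-backtracking walk. If this walk were closed, it would contain a cycle of length at most $2r$.
\end{proof}

\subsection{From One Balanced Star to a Finite Digraph}\label{ssec:balance}

\begin{lemma}\label{lem:balance}
Let $K,\Lambda\ge1$ be integers, let $\Dr$ be $(2\Lambda+1)^K$-edge-rich with edge set $E$, and put $h=\Lambda^2|E|$. For every $K$-colouring of the stars of $\Dr$ there are stars $x_1,\dots,x_h$ of one colour, not necessarily distinct, and a full $L$-digraph $\Hr$ on $[h]$, such that the map $i\mapsto x_i$ takes all but at most $kh/\Lambda$ edges of $\Hr$ to edges of $\Dr^*$.
\end{lemma}

\begin{proof}
For each colour $\gamma\in[K]$ we keep a list of stars of that colour, initially empty. For an $\ell$-edge $e$, its \emph{imbalance} $d_\gamma(e)$ is the number of entries $x$ in list $\gamma$ with $x[\ell]=e$ minus the number of entries with $x[\ell^{-1}]=e$. The potential of the list is
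\[
  \Phi_\gamma=\sum_{e\in E}F(d_\gamma(e)),\qquad\text{where}\quad
  F(y)=\begin{cases}y^2/2&\text{if }|y|\le\Lambda,\\ \Lambda|y|-\Lambda^2/2&\text{otherwise.}\end{cases}
\]
The derivative $F'(y)$ is $y$ truncated to the interval $[-\Lambda,\Lambda]$. It takes only $2\Lambda+1$ values on the integers, and it is $1$-Lipschitz. For all real $y$ and $u$ we have
\begin{equation}\label{eq:F}
  F(y+u)\le F(y)+F'(y)\,u+u^2/2
  \qquad\text{and}\qquad
  F(y)\ge\Lambda|y|-\Lambda^2/2 .
\end{equation}

Repeat the following step. Colour each edge $e$ by the vector $\bigl(F'(d_\gamma(e))\bigr)_{\gamma\in[K]}$. This uses at most $(2\Lambda+1)^K$ colours, so there is a balanced star $x$. Append $x$ to the list of its own colour $\gamma$.

For each $\ell$ with $x[\ell]\ne x[\ell^{-1}]$, the step raises $d_\gamma(x[\ell])$ by one and lowers $d_\gamma(x[\ell^{-1}])$ by one. Nothing else changes, and different labels concern different edges. By~\eqref{eq:F}, the potential $\Phi_\gamma$ grows by at most
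\[
  \sum_{\ell\in L}\Bigl(F'\bigl(d_\gamma(x[\ell])\bigr)-F'\bigl(d_\gamma(x[\ell^{-1}])\bigr)+1\Bigr)=k,
\]
where the equality holds because $x$ is balanced.

Stop as soon as some list, say list $\gamma$, has $h$ entries $x_1,\dots,x_h$. Then $\Phi_\gamma\le kh$, and the second inequality in~\eqref{eq:F} gives
\[
  \sum_{e\in E}|d_\gamma(e)|\le\frac{kh+\Lambda^2|E|/2}{\Lambda}\le\frac{2kh}{\Lambda}.
\]
The imbalances sum to zero, so the positive ones sum to at most $kh/\Lambda$.

For each $\ell$-edge $e$, match as many indices $i$ with $x_i[\ell]=e$ as possible to distinct indices $j$ with $x_j[\ell^{-1}]=e$; here $j=i$ is allowed. This leaves $\max\{d_\gamma(e),0\}$ indices $i$ unmatched. For each $\ell$ we obtain a partial injection of $[h]$ into itself, which we extend arbitrarily to a permutation $i\mapsto i\ell$. These permutations define $\Hr$. Every matched pair gives an edge $(x_i,\ell,x_{i\ell})$ of $\Dr^*$, and at most $kh/\Lambda$ edges of $\Hr$ come from unmatched indices.
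\end{proof}

\subsection{Making the Identifiers Unique}\label{ssec:unique}

Many nodes of $\Hr$ may project to the same node of $\Dr_0$, so each pool has to contain many interchangeable identifiers. We obtain them from the following standard consequence of the method of~\cite{E64}. What matters is that the bound is a tower of constant height, whatever the number of coordinates.

\begin{lemma}\label{lem:box}
Let $N,p,\kappa\ge1$, and let $A_1,\dots,A_N$ be sets of size $Np^2\kappa^{p^N}$. For every $\kappa$-colouring of $A_1\times\dots\times A_N$ there are $p$-element sets $J_j\subseteq A_j$ such that $J_1\times\dots\times J_N$ is monochromatic.
\end{lemma}

\begin{proof}
Fix a colour of density at least $1/\kappa$. Draw $p$ independent uniform samples from each $A_j$. Let $\mathcal{E}_j$ be the event that this colour appears on all tuples that use any of the samples in the first $j$ coordinates and the first sample in the other coordinates. Then $\Pr[\mathcal{E}_0]\ge1/\kappa$.

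Condition on all samples outside coordinate $j$. If $\mathcal{E}_{j-1}$ has conditional probability $\xi$, then $\mathcal{E}_j$ has conditional probability $\xi^p$. Jensen's inequality gives $\Pr[\mathcal{E}_j]\ge\Pr[\mathcal{E}_{j-1}]^p$, and so $\Pr[\mathcal{E}_N]\ge\kappa^{-p^N}$. The probability that two samples in the same coordinate coincide is at most $N\binom p2/|A_1|<\kappa^{-p^N}$. Hence $\mathcal{E}_N$ holds in some outcome without such coincidences.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ramsey}}

\paragraph{Parameters.}
Put $t=|\Tr_r|$, $\Lambda=kt/\epsilon$, and $q=(2\Lambda+1)^K$. Let $Q$ be obtained from $q$ by $2r-1$ applications of the map $y\mapsto4^{ky}$. Lemma~\ref{lem:base} gives a $Q$-node-rich $L$-digraph $\Dr_0$ that has no cycle of length at most $2r$; let its node set be $[N]$, where $N\le8(8kQ^2)^{2r}$. Applying the two parts of Lemma~\ref{lem:elim} alternately, $2r-1$ times in all, shows that $\Dr_{r-1}$ is $q$-edge-rich. Define
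\[
  h=\Lambda^2|E(\Dr_{r-1})|,\qquad p=hM,\qquad\kappa=K^{N^t},\qquad R=N^2p^2\kappa^{p^N}.
\]
None of these numbers depends on the colouring.

\paragraph{The Height of the Tower.}
Let $P=k+r+K+M+1/\epsilon$. Since $4k\cdot4^{ky}\le2^{4ky}$ for $y\ge1$, we have
\[
  4kQ\le\tow_{2r-1}(4kq)\le\tow_{2r+O(1)}(P).
\]
A star is determined by its centre and $2k$ further nodes. So $\Dr_{r-1}$ has at most $N^{(2k+1)^r}$ nodes and at most $kN^{2(2k+1)^r}$ edges. It follows that $R$ is bounded by a fixed expression built from $P$ and $Q$ with sums, products, and powers. Therefore $R\le\tow_{O(1)}(P+Q)\le\tow_{2r+O(1)}(P)$, with absolute constants.

\paragraph{Pools.}
Let $|I|=R$, and let $c$ be a $K$-colouring of the injections $\Tr_r\to I$. Split $I$ into $N$ parts $A_1,\dots,A_N$ of equal size. Colour a tuple $(a_1,\dots,a_N)\in A_1\times\dots\times A_N$ by the function that sends each injection $\sigma\colon\Tr_r\to[N]$ to $c(w\mapsto a_{\sigma(w)})$. There are at most $\kappa$ such functions. Lemma~\ref{lem:box} gives $p$-element sets $J_j\subseteq A_j$ and one function $\bar c$ such that, for every injection $\sigma$,
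\begin{equation}\label{eq:pools}
  c(f)=\bar c(\sigma)\qquad\text{whenever } f(w)\in J_{\sigma(w)}\text{ for all }w\in\Tr_r .
\end{equation}

\paragraph{The Template.}
The stars of $\Dr_{r-1}$ are the nodes of $\Dr_r$. Give such a star $x$ the colour $\bar c(\pi\circ\phi)$ if there is a homomorphism $\phi\colon\Tr_r\to\Dr_r$ that sends the empty word to $x$, and any of the $K$ colours otherwise. By Lemma~\ref{lem:pattern}, the map $\pi\circ\phi$ is injective and does not depend on the choice of $\phi$, so this is well defined.

Apply Lemma~\ref{lem:balance} to $\Dr_{r-1}$ with this colouring. We get stars $x_1,\dots,x_h$ of a common colour $\gamma$ and a full $L$-digraph $\Hr$ on $[h]$. Call an edge of $\Hr$ \emph{defective} if it is not mapped to an edge of $\Dr_r$; there are at most $kh/\Lambda$ such edges. Since $p=hM$, we can choose pairwise disjoint $M$-element sets $I_i\subseteq J_{\pi(x_i)}$ for $i\in[h]$.

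For each $i$, the map $w\mapsto iw$ is a homomorphism $\Tr_r\to\Hr$. Every word acts on $[h]$ as a permutation, so a fixed edge of $\Tr_r$ has different images for different $i$. Hence the image of $\Tr_r$ contains a defective edge for at most $t\cdot kh/\Lambda=\epsilon h$ values of $i$.

Consider any other $i$. Then $w\mapsto x_{iw}$ is a homomorphism $\Tr_r\to\Dr_r$ that sends the empty word to $x_i$. Thus $\sigma(w)=\pi(x_{iw})$ is injective and $\bar c(\sigma)=\gamma$. In particular, the nodes $iw$ are distinct. If $f(w)\in I_{iw}\subseteq J_{\sigma(w)}$ for all $w$, then $c(f)=\gamma$ by~\eqref{eq:pools}. So $i$ is good, and $(\Hr,I_1,\dots,I_h)$ is an $(\epsilon,M)$-template. \qed

\appendix

\section{Sharpness of the Main Theorem}\label{app:sharp}

\subsection{The Running Time}

The following bound is known \cite{CV86,SV93}. We include a proof because the leading constant matters here.

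\begin{prop}\label{prop:upper}
For constant $\Delta$ and polynomial $s(n)$, an $\ID$-algorithm finds a maximal matching in $\frac12\log^* n+O(1)$ rounds.
\end{prop}

\begin{proof}
Consider sequences over $[s(n)+2]$ in which consecutive entries differ. The colour reduction of Cole and Vishkin~\cite{CV86} gives an integer $j=\frac12\log^* n+O(1)$ and a function $\chi$ with six values such that $\chi(y_0,\dots,y_{2j})\ne\chi(y_1,\dots,y_{2j+1})$ for every such sequence.

For each label $\ell$, the $\ell$-edges form disjoint directed paths and cycles. Extend each path, including those with a single node, in both directions by imaginary nodes whose identifiers alternate between $s(n)+1$ and $s(n)+2$. In $j+O(1)$ rounds, each node $v$ can apply $\chi$ to the identifiers of $v\ell^{-j},\dots,v\ell^{j}$, for all $\ell$ in parallel. The $k$ results form a proper colouring with $6^k$ colours.

The edges with a given label and a given colour at the tail form a matching. Processing these $k6^k$ classes greedily, one after another, gives a maximal matching in $O(1)$ further rounds.
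\end{proof}

Thus ratio $2$ for edge dominating sets is achievable in $\frac12\log^* n+O(1)$ rounds. On the instance in the proof of Theorem~\ref{thm:eds}, every $\PO$-algorithm has ratio at least $4-2/d\ge3$. Parts (a) and (c) of Theorem~\ref{thm:main} therefore fail for this running time.

\subsection{The Graph Family}

\begin{prop}
There is a lift-closed family of graphs of maximum degree $3$ on which a maximum independent set can be $2$-approximated in $O(\sqrt{\log^* n})$ rounds in $\ID$, while no local $\PO$-algorithm achieves a constant ratio.
\end{prop}

\begin{proof}
For $j\ge3$, let $\Gr_j$ be a cycle of length $j\cdot\tow_{j^2}(1)$ with a leaf attached to every $j$th node. Let $\Ff$ consist of all lifts of these graphs. An $n$-node lift of $\Gr_j$ is a disjoint union of cycles with leaves attached in the same pattern, and $j\le\sqrt{\log^* n}$. In $O(j)$ rounds, the nodes can pick all leaves together with a maximum independent set of each maximal path of degree-$2$ nodes. This is an independent set of size at least $n/2$.

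Now orient the cycle of $\Gr_j$ consistently, and label all its edges by $(1,2)$. A node at distance more than $r+1$ from every degree-$3$ node has the same $r$-view as its neighbours, so a correct $\PO$-algorithm of radius $r$ does not pick it. Such an algorithm picks only a fraction $O(r/j)$ of the nodes, and its ratio is unbounded as $j\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BHKLOS18}
A.~Balliu, J.~Hirvonen, J.~H. Korhonen, T.~Lempi\"ainen, D.~Olivetti, and J.~Suomela.
New classes of distributed time complexity. In \emph{Proc.\ STOC}, 2018.

\bibitem{BHOS19}
A.~Balliu, J.~Hirvonen, D.~Olivetti, and J.~Suomela.
Hardness of minimal symmetry breaking in distributed computing. In \emph{Proc.\ PODC}, 2019. arXiv:1811.01643.

\bibitem{B56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J.\ Math.}, 6:1--8, 1956.

\bibitem{BKMSS26}
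T.~Boudier, F.~Kuhn, A.~Modanese, R.~Stimpert, and J.~Suomela.
Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.

\bibitem{B19}
S.~Brandt. An automatic speedup theorem for distributed problems. In \emph{Proc.\ PODC}, 2019.

\bibitem{BCGGRV22}
S.~Brandt, Y.-J. Chang, J.~Greb\'{\i}k, C.~Grunau, V.~Rozho\v{n}, and Z.~Vidny\'anszky.
Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In \emph{Proc.\ ITCS}, 2022. arXiv:2106.02066.

\bibitem{CP19}
Y.-J. Chang and S.~Pettie. A time hierarchy theorem for the LOCAL model. \emph{SIAM J.\ Comput.}, 48(1):33--69, 2019.

\bibitem{CV86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Inform.\ Control}, 70(1):32--53, 1986.

\bibitem{CHW08}
A.~Czygrinow, M.~Ha\'n\'ckowiak, and W.~Wawrzyniak. Fast distributed approximations in planar graphs. In \emph{Proc.\ DISC}, 2008.

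\bibitem{E10}
G.~Elek. On the limit of large girth graph sequences. \emph{Combinatorica}, 30(5):553--563, 2010.

\bibitem{E59}
P.~Erd\H{o}s. Graph theory and probability. \emph{Canad.\ J.\ Math.}, 11:34--38, 1959.

\bibitem{E64}
P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J.\ Math.}, 2:183--190, 1964.

\bibitem{GHS}
M.~G\"o\"os, J.~Hirvonen, and J.~Suomela. Lower bounds for local approximation. \emph{J.\ ACM}, 60(5):39, 2013. arXiv:1201.6675.

\bibitem{GRB22}
C.~Grunau, V.~Rozho\v{n}, and S.~Brandt. The landscape of distributed complexities on trees and beyond. In \emph{Proc.\ PODC}, 2022. arXiv:2202.04724.

\bibitem{LW08}
C.~Lenzen and R.~Wattenhofer. Leveraging Linial's locality limit. In \emph{Proc.\ DISC}, 2008.

\bibitem{L92}
N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J.\ Comput.}, 21(1):193--201, 1992.

\bibitem{NS95}
M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM J.\ Comput.}, 24(6):1259--1277, 1995.

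\bibitem{S10}
J.~Suomela. Distributed algorithms for edge dominating sets. In \emph{Proc.\ PODC}, 2010.

\bibitem{SV93}
M.~Szegedy and S.~Vishwanathan. Locality based graph coloring. In \emph{Proc.\ STOC}, 1993.

\end{thebibliography}

\end{document}
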